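# Eigenvalue Tests for Prox-Regularity and the Modulus of Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rockafellar has shown that, at a proximal subgradient of a closed function on $\mathbb R^n$, the modulus of convexity equals the modulus of definiteness of the strict second-order subdifferential, and that this can fail at a subgradient that is only regular. We prove that at every regular subgradient, and in every Banach space, the modulus (defined through uniform quadratic growth) is the least approximate eigenvalue of the subgradient mapping, once $-\infty$ is admitted as an eigenvalue. In $\mathbb R^n$, prox-regularity at a regular subgradient thereby becomes a single kernel condition. Regularity cannot be dropped. For prox-regular functions on a Hilbert space, the formula extends to the whole spectrum: off the spectrum, the localized resolvent exists, and its Lipschitz modulus is the reciprocal of the distance to the spectrum. For prox-regular functions on $\mathbb R^n$, the spectrum consists of at most $n$ intervals, and Rockafellar's conjecture on strict second subderivatives holds with a normalizing factor of 2.

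**Keywords:** *second-order variational analysis, prox-regularity, modulus of convexity, strict second-order subdifferentials, nonlinear spectrum, quadratic bundles, variational sufficiency.*

## 1 Introduction

The convexity of a $\mathcal C^2$ function at a point can be measured by the minimum of its Hessian form on the unit sphere, or by the lowest eigenvalue of its Hessian. The subdifferential test for prox-regularity in [18] generalizes the first description. Here we generalize the second, which turns out to need weaker assumptions.

Let $X\neq\{0\}$ be a real Banach space. We write $|\cdot|$ for the norms of $X$ and $X^*$, $v\cdot x$ for the pairing, and $j(x)=\frac12|x|^2$. The norm on $\mathbb R^n$ is Euclidean. Let $f:X\to(-\infty,\infty]$ be closed (lower semicontinuous) and proper. A vector $\bar v$ is a *regular subgradient* at $\bar x\in\operatorname{dom}f$ if
$$f(x)\ge f(\bar x)+\bar v\cdot(x-\bar x)+o(|x-\bar x|),$$
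and a *proximal subgradient* if the error term can be taken locally to be $-rj(x-\bar x)$. By $\partial f$ we mean the limiting subdifferential when $X$ is Asplund, as Hilbert spaces are, and the Clarke–Rockafellar subdifferential otherwise.

Fix $\bar v\in\partial f(\bar x)$ and put
$$G_\delta=\{(x,v)\in\operatorname{gph}\partial f \mid |x-\bar x|<\delta,\ |v-\bar v|<\delta,\ |f(x)-f(\bar x)|<\delta\}.$$
A sequence converges *$f$-attentively* to $(\bar x,\bar v)$ if it eventually stays in each $G_\delta$. *Uniform quadratic growth* at level $s\in\mathbb R$ means that, for some $\delta>0$,
$$f(x')\ge f(x)+v\cdot(x'-x)+sj(x'-x)\quad\text{when }(x,v)\in G_\delta,\ |x'-\bar x|<\delta. \tag{1.1}$$
The *modulus of convexity* $\operatorname{cnv}f(\bar x|\bar v)$ is the supremum of such $s$, and $f$ is *prox-regular* at $\bar x$ for $\bar v$ when the modulus is not $-\infty$. In $\mathbb R^n$, (1.1) is equivalent to variational $s$-convexity [17].

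Two points $(x,v),(x',v')\in\operatorname{gph}\partial f$ with $x'\ne x$ determine a *secant*
$$(\xi,\psi)=(x'-x,\ v'-v)/|x'-x|.$$
A *secant sequence* is a sequence of secants whose two endpoints both converge $f$-attentively to $(\bar x,\bar v)$. With the convention $\inf\emptyset=\infty$, let
$$\operatorname{def}_*f(\bar x|\bar v)=\inf\{\liminf\nolimits_\nu\psi^\nu\cdot\xi^\nu\mid(\xi^\nu,\psi^\nu)\text{ a bounded secant sequence}\}.$$

In $\mathbb R^n$, the *strict second-order subdifferential* $\partial^2_*f(\bar x|\bar v)$ of [18] has as its graph all limits of $(x'-x,v'-v)/\tau$ as $\tau\searrow0$ and both endpoints converge $f$-attentively. There $\operatorname{def}_*f(\bar x|\bar v)$ is its modulus of definiteness, the infimum of $\psi\cdot\xi$ over $\psi\in\partial_*^2f(\bar x|\bar v)(\xi)$ with $|\xi|=1$. The result to be improved is the following.

**Theorem 1.1** (Rockafellar [18, Theorem 3.6]). *If $X=\mathbb R^n$ and $\bar v$ is a proximal subgradient, then $\operatorname{cnv}f(\bar x|\bar v)=\operatorname{def}_*f(\bar x|\bar v)$.*

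The proximal hypothesis is itself a second-order assumption, and Rockafellar shows by example that regularity cannot replace it in this formula. He also asks how far his tests extend to infinite dimensions.

Our main result, Theorem 2.3, gives a formula that holds at every regular subgradient in every Banach space. It involves only secants in which $\psi$ is asymptotically aligned with $\xi$, and it includes Theorem 1.1. Section 3 turns it into a kernel test in $\mathbb R^n$ and shows that regularity cannot be dropped. Section 4 describes the rest of the spectrum for prox-regular functions on Hilbert spaces. Section 5 settles Conjecture 4.6 of [18], and Section 6 treats variational sufficiency, both in finite dimensions.

Among related results, the coderivative and quadratic bundle formulas of Gfrerer [6] and of Khanh, Mordukhovich, Phat and Viet [11] presuppose prox-regularity. So does the recent neighborhood test of Phat and Rockafellar [15, Proposition 5.5]. Variational convexity in Banach spaces is studied in [10].

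Extracting growth from subgradient information by penalized minimization goes back at least to Poliquin and Rockafellar [16]. That strong metric regularity of $\partial f$ at a local minimizer yields uniform growth is known from [4] and [5]. Rockafellar's proof of Theorem 1.1 also passes through a kernel condition, so part (a) of Theorem 2.3 is largely implicit there for proximal subgradients in $\mathbb R^n$. Our spectrum is a localized, set-valued relative of the Kachurovskij spectrum of a Lipschitz mapping [1]. The use of Ekeland's principle to connect Rayleigh quotients of gradient operators with their spectra appears in Chiappinelli [2].

## 2 Tests utilizing the strict spectrum

Every secant satisfies $|\psi\cdot\xi|\le|\psi|$. In a Hilbert space, equality says that $\psi$ is a multiple of $\xi$. This suggests a notion of eigenvalue that makes sense for any norm.

**Definition 2.1** (strict spectrum). *The set $\operatorname{spec}f(\bar x|\bar v)$ consists of the $\lambda\in[-\infty,\infty)$ for which some secant sequence has*
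$$\psi^\nu\cdot\xi^\nu\to\lambda,\qquad\frac{|\psi^\nu|-|\psi^\nu\cdot\xi^\nu|}{1+|\psi^\nu|}\to0. \tag{2.1}$$

By diagonalization, this set is closed in $[-\infty,\infty)$. For finite $\lambda$, (2.1) says that $\psi^\nu\cdot\xi^\nu\to\lambda$ and $|\psi^\nu|\to|\lambda|$. In a Hilbert space this is the same as
$$|\psi^\nu-\lambda\xi^\nu|\to0. \tag{2.2}$$
In $\mathbb R^n$, the finite points of the spectrum are therefore the *eigenvalues* of $\partial_*^2f(\bar x|\bar v)$, meaning the $\lambda$ with $\lambda\xi\in\partial_*^2f(\bar x|\bar v)(\xi)$ for some $\xi\ne0$. For $\lambda=-\infty$, (2.1) says that $|\psi^\nu|\to\infty$ and $\psi^\nu\cdot\xi^\nu/|\psi^\nu|\to-1$.

We need two standard tools. The first is Ekeland's principle. Suppose $\Phi$ is closed, bounded below on a closed ball $B$, and finite at $y_0\in B$. Then for each $\eta>0$ some $y\in B$ satisfies $\Phi(y)+\eta|y-y_0|\le\Phi(y_0)$ and minimizes $\Phi+\eta|\cdot-y|$ over $B$. We call $y$ an *$\eta$-Ekeland point from $y_0$*.

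The second is an approximate Fermat rule, in which $\partial_C$ denotes Clarke's subdifferential.

**(F)** *If $h$ is Lipschitz near $y$ and $f+h$ has a finite local minimum at $y$, there exist $w^k\in\partial f(y^k)$ and $p^k\in\partial_Ch(z^k)$ with $y^k\to y$, $z^k\to y$, $f(y^k)\to f(y)$ and $|w^k+p^k|\to0$.*

In Asplund spaces this follows from [14, Theorem 2.33]. For the Clarke–Rockafellar subdifferential it holds in all Banach spaces with constant sequences, by the sum rule in [3, Section 2.9].

**Lemma 2.2** (aligned secants from radial penalties). *Let $v\in\partial f(x)$, let $\theta\in\mathcal C^1[0,\infty)$ have $\theta(0)=0$, and put*
$$\Phi(y)=f(y)-f(x)-v\cdot(y-x)+\theta(|y-x|).$$
*Suppose $\Phi$ is bounded below on a closed ball $B$, nonnegative on its boundary, and negative at some $y_0\in B$. Then for every $\varepsilon>0$ there exist $y\in B$ with $\Phi(y)<0$, and $(y',w)\in\operatorname{gph}\partial f$ with $y'\neq x$, having the following properties. With $t=|y-x|>0$, $\lambda=-\theta'(t)/t$, and $(\xi,\psi)$ the secant from $(x,v)$ to $(y',w)$,*
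$$|y'-y|<\varepsilon,\qquad|f(y')-f(y)|<\varepsilon,\qquad|w-v|<|\theta'(t)|+\varepsilon,$$
$$|\psi\cdot\xi-\lambda|<\varepsilon,\qquad\big||\psi|-|\lambda|\big|<\varepsilon.$$

**Proof.** Since $\Phi$ is closed and $\Phi(x)=0$, there is $t_0>0$ with $\Phi(y)>\Phi(y_0)$ whenever $|y-x|<t_0$. Take $0<\eta<\varepsilon\min\{1,t_0\}$ and let $y$ be an $\eta$-Ekeland point from $y_0$. Then $\Phi(y)\le\Phi(y_0)<0$, so $y$ is interior to $B$ and $t\ge t_0$.

Apply (F) at $y$ with $h(z)=-v\cdot z+\theta(|z-x|)+\eta|z-y|$. For $z\ne x$, Clarke's sum and chain rules show that every element of $\partial_Ch(z)$ lies within $\eta$ of $-v+\theta'(|z-x|)u$ for some $u$ with $|u|=1$ and $u\cdot(z-x)=|z-x|$. We thus get $w^k\in\partial f(y^k)$ and unit vectors $u^k$ with $y^k\to y$, $f(y^k)\to f(y)$, and
$$u^k\cdot(y^k-x)\to t,\qquad\limsup\nolimits_k|w^k-v+\theta'(t)u^k|\le\eta.$$
The secants from $(x,v)$ to $(y^k,w^k)$ then satisfy $u^k\cdot\xi^k\to1$ and $\limsup_k|\psi^k-\lambda u^k|\le\eta/t<\varepsilon$. Take $(y',w)=(y^k,w^k)$ with $k$ large. □

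Besides regularity, we will use the growth of $f$ at the reference point alone, measured along the most favorable sequence of spheres:
$$\gamma=\limsup_{\rho\searrow0}\ \inf_{|x-\bar x|=\rho}\frac{f(x)-f(\bar x)-\bar v\cdot(x-\bar x)}{\rho^2/2}.$$
Proximality of $\bar v$ says that the corresponding lower limit exceeds $-\infty$, so it implies $\gamma>-\infty$.

**Theorem 2.3** (modulus formula from the strict spectrum). *Let $X$ be a Banach space and $\bar v\in\partial f(\bar x)$. Write $c=\operatorname{cnv}f(\bar x|\bar v)$ and $\Sigma=\operatorname{spec}f(\bar x|\bar v)$.*

(a) *No point of $\Sigma$ lies below $c$, and $\Sigma$ contains every real $s$ with $c\le s<\gamma$. Thus, for any single real $s<\gamma$, one has $c>s$ if and only if $s\notin\Sigma$.*

(b) *If $\bar v$ is a regular subgradient, or if $\gamma>-\infty$, then*
$$\operatorname{cnv}f(\bar x|\bar v)=\inf\operatorname{spec}f(\bar x|\bar v), \tag{2.3}$$
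*with attainment unless $\Sigma=\emptyset$. In particular, $f$ is then prox-regular at $\bar x$ for $\bar v$ if and only if $-\infty\notin\Sigma$.*

(c) *The formula $c=\operatorname{def}_*f(\bar x|\bar v)$ holds if $\gamma>-\infty$. It also holds if $\bar v$ is regular and $-\infty$ is not an isolated point of $\Sigma$.*

**Proof.** Translating and subtracting an affine function, we may assume $\bar x=0$, $\bar v=0$ and $f(0)=0$. Adding two instances of (1.1) gives $\psi\cdot\xi\ge s$ for all secants with endpoints in $G_\delta$. Hence
$$c\le\inf\Sigma,\qquad c\le\operatorname{def}_*f(0|0)\le\inf(\Sigma\cap\mathbb R). \tag{2.4}$$
This settles everything if $c=\infty$. Otherwise fix a real $s>c$. Since (1.1) fails for every $\delta$, there exist $(x^\nu,v^\nu)\to(0,0)$ $f$-attentively and $y_0^\nu\to0$ with
$$f(y_0^\nu)-f(x^\nu)-v^\nu\cdot(y_0^\nu-x^\nu)-sj(y_0^\nu-x^\nu)<0. \tag{2.5}$$

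*Step 1: if $s<\gamma$, then $s\in\Sigma$.* Choose $s'\in(s,\gamma)$. There are arbitrarily small $\rho>0$ such that $f\ge s'j$ on the boundary of $B=\{y\mid|y|\le\rho\}$. By closedness, $\inf_Bf\to0$ as $\rho\to0$. Fix such a $\rho$, small enough that this infimum is finite.

Form $\Phi^\nu$ as in Lemma 2.2 from $(x^\nu,v^\nu)$ and $\theta(t)=-st^2/2$. It differs from $f-sj$ by a function that tends to zero uniformly on $B$. For large $\nu$, it is therefore positive on the boundary of $B$, and it is negative at $y_0^\nu\in B$. The lemma applies with $\lambda=s$. The points it yields satisfy
$$\inf\nolimits_Bf\le f(y)\le|s|\rho^2/2+o(1),\qquad|w|\le|v^\nu|+2|s|\rho+\varepsilon,$$
where $o(1)$ refers to $\nu\to\infty$. Let $\rho\to0$, taking $\varepsilon=\rho$ and $\nu$ sufficiently large at each stage. This produces a secant sequence with $\psi\cdot\xi\to s$ and $|\psi|\to|s|$. Together with (2.4) and the closedness of $\Sigma$, it proves (a).

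*Step 2: if $\bar v$ is regular, then $\Sigma$ meets $[-\infty,s]$.* Put
$$\rho^\nu=\big(|x^\nu|+|y_0^\nu|+|f(x^\nu)|\big)^{1/2},$$
which is positive by (2.5) and tends to zero. Let $B^\nu$ be the closed ball of radius $\rho^\nu$ about $x^\nu$. We have $f(y)\ge o(|y|)$ and $v^\nu\to0$, while $|x^\nu|$ and $|f(x^\nu)|$ are $o(\rho^\nu)$. So there are positive numbers $\kappa^\nu\to0$ such that, for large $\nu$,
$$f(y)-f(x^\nu)-v^\nu\cdot(y-x^\nu)\ge-\kappa^\nu\rho^\nu\quad\text{on }B^\nu. \tag{2.6}$$
Suppress the index $\nu$ and define
$$\theta(t)=-\tfrac s2t^2+\Big(\frac{4\kappa}\rho+2|s|\Big)\max\{0,\,t-\rho/2\}^2.$$
Then $\theta(\rho)\ge\kappa\rho$, and for $0<t\le\rho$,
$$\theta(t)\ge-|s|\rho^2/2,\qquad|\theta'(t)|\le3|s|\rho+4\kappa,\qquad-\theta'(t)/t\le s. \tag{2.7}$$

By (2.6), the associated $\Phi$ is bounded below on $B$ and nonnegative on its boundary. For large $\nu$ we have $|y_0-x|\le\rho^2\le\rho/2$, so $\Phi(y_0)<0$ by (2.5). Apply Lemma 2.2 with $\varepsilon=1/\nu$. From $\Phi(y)<0$, (2.6) and (2.7),
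$$-\kappa\rho\le f(y)-f(x)-v\cdot(y-x)<|s|\rho^2/2,$$
so $f(y)\to0$ as $\nu\to\infty$. Also $y\to0$, and $w\to0$ by (2.7). We have obtained a secant sequence with
$$|\psi^\nu|-|\psi^\nu\cdot\xi^\nu|<2/\nu,\qquad\psi^\nu\cdot\xi^\nu<s+1/\nu.$$
Along a subsequence, $\psi^\nu\cdot\xi^\nu$ converges in $[-\infty,s]$, and the limit belongs to $\Sigma$.

*Step 3: conclusion.* For regular $\bar v$, Step 2 and (2.4) give (2.3), and attainment follows from closedness. Suppose instead that $\gamma>-\infty$. If $c>-\infty$, then $\bar v$ is regular by (1.1), and the previous case applies. If $c=-\infty$, then $\Sigma\supset[-\infty,\gamma)$ by Step 1 and closedness. This proves (b). Under either hypothesis of (c), these arguments give $c=\inf(\Sigma\cap\mathbb R)$, so (c) follows from (2.4). □

In infinite dimensions, secant sequences cannot be replaced by their norm limits.

**Counterexample 2.4** (the need for approximate eigenvectors). *On $\ell^2$, prox-regularity can fail at a proximal subgradient even though no secant sequence converges in norm.*

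**Details.** Let $f$ be the indicator of $\{0\}\cup\{e_k/k\mid k\ge1\}$, with $\bar x=\bar v=0$. In any secant sequence the unit vectors $\xi^\nu$ tend weakly to zero, so they have no norm limit. But every vector is a subgradient at $e_k/k$, so $\Sigma=[-\infty,\infty)$ and $c=-\infty$. □

## 3 Tests utilizing horizon second-order subdifferentials

In this section $X=\mathbb R^n$. The spectral value $-\infty$ can then also be expressed through a derivative at $(\bar x,\bar v)$, in which the two increments are scaled separately.

**Definition 3.1** (horizon strict second-order subdifferential). *The graph of $\partial_*^{2,\infty}f(\bar x|\bar v)$ consists of all limits of*
$$\big((x'-x)/\tau,\ (v'-v)/\sigma\big)$$
*as $(x,v)$ and $(x',v')$ converge $f$-attentively to $(\bar x,\bar v)$ and $\tau,\sigma\searrow0$ with $\tau/\sigma\to0$.*

**Theorem 3.2** (kernel test for prox-regularity). *Let $X=\mathbb R^n$ and let $\bar v$ be a regular subgradient of $f$ at $\bar x$.*

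(a) *The function $f$ is prox-regular at $\bar x$ for $\bar v$ if and only if*
$$-\xi\in\partial_*^{2,\infty}f(\bar x|\bar v)(\xi)\quad\Longrightarrow\quad\xi=0. \tag{3.1}$$
*In that case $\operatorname{cnv}f(\bar x|\bar v)$ is the least eigenvalue of $\partial^2_*f(\bar x|\bar v)$, or $\infty$ if there is none.*

(b) *For $s\in\mathbb R$, $f$ is variationally $s$-convex at $\bar x$ for $\bar v$ if and only if some $G_\delta$ contains no two distinct points with $v'-v=\lambda(x'-x)$ and $\lambda<s$.*

**Proof.** If $-\infty\in\Sigma$, take $\tau=|x'-x|$ and $\sigma=|v'-v|$ along a secant sequence as in (2.1). A subsequence converges to a pair of unit vectors with inner product $-1$, which violates (3.1). Conversely, a violation of (3.1) gives a secant sequence with $|\psi^\nu|\to\infty$ and $\psi^\nu\cdot\xi^\nu/|\psi^\nu|\to-1$. So (a) follows from Theorem 2.3(b).

Necessity in (b) comes from adding two instances of (1.1). For sufficiency, suppose (1.1) fails at level $s$ for every $\delta$. Then we have (2.5), and it remains true with $s$ replaced by a suitable $s^\nu\in(s-1,s)$. Carry out the construction of Step 2 with $s^\nu$. By compactness, $\Phi$ now attains its negative minimum on $B$, at an interior point $y\neq x$. The penalty is smooth there, so $v+\lambda(y-x)\in\partial f(y)$ with $\lambda=-\theta'(t)/t\le s^\nu<s$. The estimates of Step 2 put both endpoints in any prescribed $G_\delta$ for large $\nu$. □

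Under prox-regularity, every pair in the graph of $\partial_*^{2,\infty}f(\bar x|\bar v)$ has $\psi\cdot\xi\ge0$. Part (a) therefore shows that, at a regular subgradient, one obtuse pair in this graph forces an exactly antiparallel pair. Part (b) reduces the monotonicity criterion of [17] to pairs with collinear increments.

As an illustration, take Rockafellar's Counterexample 3.7 in [18], namely $f(x_1,x_2)=\frac12x_1^2-\frac34|x_2|^{4/3}$ at the origin. The only eigenvalue of $\partial_*^2f(0|0)$ is $1$, and $\operatorname{def}_*f(0|0)=1$. However, $\nabla f(0,t)=-t^{-2/3}(0,t)$ for $t>0$. Hence $\Sigma=\{-\infty,1\}$, and (2.3) returns the correct modulus $-\infty$.

**Counterexample 3.3** (the need for a regular subgradient). *For general $\bar v\in\partial f(\bar x)$, formula (2.3) can fail. In fact, prox-regularity is not determined by the closure of $\{(x,v,f(x))\mid v\in\partial f(x)\}$ near $(\bar x,\bar v,f(\bar x))$.*

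**Details.** Let $P=\{(x_1,0)\mid x_1>0\}\subset\mathbb R^2$, and set $f(x)=-x_1$ on $P$ and $f(x)=0$ elsewhere. This function is closed. Its subgradient set is $\{-1\}\times\mathbb R$ on $P$, is $\{0\}$ off $\operatorname{cl}P$, and is the union of these two at the origin. Near $(0,0,0)$, the closure in question is thus the same as for the zero function, and $\Sigma=\{0\}$. Yet $0$ is not a regular subgradient at the origin, so $\operatorname{cnv}f(0|0)=-\infty$. □

## 4 Tests utilizing spectral gaps

Formula (2.3) concerns the bottom of the spectrum. For a prox-regular function on a Hilbert space, it has a counterpart at every real $\lambda$, just as for a self-adjoint linear operator.

**Theorem 4.1** (resolvent formula). *Let $X$ be a Hilbert space, let $f$ be prox-regular at $\bar x$ for $\bar v$, and let $\Sigma=\operatorname{spec}f(\bar x|\bar v)$.*

(a) *For every $\lambda\in\mathbb R$,*
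$$\inf\{\liminf\nolimits_\nu|\psi^\nu-\lambda\xi^\nu|\mid(\xi^\nu,\psi^\nu)\text{ a secant sequence}\}=\operatorname{dist}(\lambda,\Sigma). \tag{4.1}$$

(b) *Let $\lambda\in\mathbb R\setminus\Sigma$ and let $\delta$ be small enough. For each $z$ near $\bar z=\bar v-\lambda\bar x$, exactly one $(x,v)\in G_\delta$ has $v-\lambda x=z$. The mapping $S_\lambda:z\mapsto x$ has Lipschitz modulus $1/\operatorname{dist}(\lambda,\Sigma)$ at $\bar z$, where $1/\infty=0$.*

(c) *For real $a<b$, the interval $(a,b)$ misses $\Sigma$ if and only if every secant sequence has $\liminf_\nu(\psi^\nu-a\xi^\nu)\cdot(\psi^\nu-b\xi^\nu)\ge0$.*

For bounded secant sequences, letting $a\to-\infty$ in (c) gives back the definiteness inequality $\liminf\psi^\nu\cdot\xi^\nu\ge b$.

In $\mathbb R^n$, the solvability in (b) comes from invariance of domain, as in Kummer's inverse function theorem [12], and the modulus can be computed by the methods of Gfrerer and Outrata [7]. Invariance of domain fails in Hilbert space, even for linear isometries. It survives, however, for bi-Lipschitz gradient mappings.

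**Lemma 4.2** (invariance of domain for gradients). *Let $u$ be differentiable on an open subset $U$ of a Hilbert space. Suppose $T=\nabla u$ satisfies $l|y-y'|\le|T(y)-T(y')|\le L|y-y'|$ on $U$, with $l>0$. Then $T$ is an open mapping.*

**Proof.** Let $B\subset U$ be a closed ball with center $a$ and radius $\rho$, and let $|z-T(a)|<l\rho/4$. We show that $z\in T(B)$. Take an $(l/4)$-Ekeland point $y_0$ from $a$ for $|T(\cdot)-z|$ on $B$. It is interior to $B$.

Suppose that $b=|T(y_0)-z|>0$, and put $e=(T(y_0)-z)/b$. Since $|be+w|\le b+e\cdot w+|w|^2/(2b)$ for all $w$, the Ekeland property gives, for $y$ near $y_0$,
$$e\cdot(T(y)-T(y_0))\ge-\frac l4|y-y_0|-\frac{L^2}{2b}|y-y_0|^2\ge-\frac l3|y-y_0|.$$
Fix $K$ with $\frac l2K>L+\frac l3(K+1)$. For small $\tau>0$, consider on the ball $B'=\{y\mid|y-y_0|\le K\tau\}$ the function
$$E(y)=\frac{u(y+\tau e)-u(y)}\tau-e\cdot T(y_0)=\int_0^1e\cdot\big(T(y+t\tau e)-T(y_0)\big)\,dt.$$
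The second expression gives $E(y_0)\le L\tau$ and $E\ge-\frac l3(K+1)\tau$ on $B'$. The first gives
$$|\nabla E(y)|=|T(y+\tau e)-T(y)|/\tau\ge l.$$
Let $y_1$ be an $(l/2)$-Ekeland point from $y_0$ for $E$ on $B'$. Then
$$\tfrac l2|y_1-y_0|\le E(y_0)-E(y_1)<\tfrac l2K\tau.$$
So $y_1$ is interior to $B'$ and $|\nabla E(y_1)|\le l/2$, a contradiction. □

**Proof of Theorem 4.1.** Normalize to $\bar x=\bar v=0$ and $f(0)=0$. Adding $rj$ to $f$ replaces $\psi$ by $\psi+r\xi$ and shifts $\Sigma$ and the growth levels by $r$. We may therefore assume that (1.1) holds with $s=1$ and $\delta=\delta_0$. In particular, $f\ge j$ on $\{y\mid|y|<\delta_0\}$, and $|x'-x|\le|v'-v|$ on $G_{\delta_0}$.

*Step 1: the localized inverse of $\partial f$ is a gradient.* This is familiar in the theory of prox-regularity, but we include the argument. Let $4|v|<\delta_0$ and $2|v|^2<\delta_0$. Take $(1/k)$-Ekeland points $y^k$ from $0$ for $f(y)-v\cdot y$ on the ball $|y|\le\delta_0/2$. They satisfy $|y^k|\le2|v|$ and $0\le f(y^k)\le2|v|^2$.

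By (F) there are $(x^k,v^k)\in G_{\delta_0}$ with $v^k\to v$ and $|x^k-y^k|\to0$. The sequence $x^k$ is then Cauchy, and its limit $x$ has $|x|\le2|v|$. By closedness of $f$, inequality (1.1) passes to the limit pair $(x,v)$. It shows that $0\le f(x)\le2|v|^2$ and that $v$ is a regular subgradient at $x$.

Thus for each small $v$ there is a unique $x=R(v)$ with $(x,v)\in G_{\delta_0}$. The mapping $R$ is nonexpansive, and $(R(v),v)\to(0,0)$ $f$-attentively as $v\to0$. For two such pairs, (1.1) gives
$$0\le v'\cdot(x'-x)-f(x')+f(x)\le(v'-v)\cdot(x'-x)\le|v'-v|^2. \tag{4.2}$$
With $g(v)=v\cdot R(v)-f(R(v))$, the second member of (4.2) equals $g(v')-g(v)-x\cdot(v'-v)$. Hence $R=\nabla g$.

*Step 2: the resolvent exists and is a gradient.* Let $\lambda\notin\Sigma$. By (2.2) there is $\beta>0$ with $|\psi-\lambda\xi|\ge\beta$ for all secants from some $G_\delta$. So the Lipschitz mapping
$$T_\lambda=I-\lambda R=\nabla(j-\lambda g)$$
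satisfies $|v'-v|\le(1+|\lambda|/\beta)|T_\lambda(v')-T_\lambda(v)|$ near $0$. By Lemma 4.2 it has a Lipschitz inverse on a neighborhood of $0$. This gives existence and uniqueness in (b), with $S_\lambda=R\circ T_\lambda^{-1}$.

For $x=S_\lambda(z)$, put $p(z)=z\cdot x-f(x)+\lambda j(x)$. Using $z'=v'-\lambda x'$, we compute
$$D(z',z):=p(z')-p(z)-x\cdot(z'-z)=v'\cdot(x'-x)-f(x')+f(x)-\lambda j(x'-x).$$
This is $O(|z'-z|^2)$ by (4.2), so $S_\lambda=\nabla p$.

*Step 3: the modulus.* Let $d=\operatorname{dist}(\lambda,\Sigma)$. The spectrum of $p$ at $(0,0)$ is bounded, since $\nabla p$ is Lipschitz. Suppose $\kappa\ne0$ belongs to it. Then there are increments with $\Delta x-\kappa\Delta z=o(|\Delta z|)$, and hence
$$\Delta v-(\lambda+1/\kappa)\Delta x=o(|\Delta x|).$$
So $\lambda+1/\kappa\in\Sigma$, which gives $|\kappa|\le1/d$.

The spectrum of $-p$ is the negative of that of $p$. Theorem 2.3(b), applied locally to both functions, shows that both have modulus of convexity at least $-1/d$. For any $k>1/d$, we therefore have $|D(z',z)|\le kj(z'-z)$ for $z,z'$ near $0$.

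Put $m=(z+z')/2$ and $w=(z'-z)/2$. For any $h$ with $|h|=|w|$,
$$\begin{aligned}2\big(S_\lambda(z')-S_\lambda(z)\big)\cdot h&=D(m+h,z)-D(m+h,z')-D(m-h,z)+D(m-h,z')\\&\le k\big(|h+w|^2+|h-w|^2\big)=4k|w|^2.\end{aligned}$$
Thus $S_\lambda$ is $k$-Lipschitz near $0$. Its modulus is at most $1/d$, and the left side of (4.1) is at least $d$.

In the other direction, each $\sigma\in\Sigma$ provides a secant sequence with $|\psi^\nu-\lambda\xi^\nu|\to|\sigma-\lambda|$. This gives both reverse inequalities, and also (4.1) for $\lambda\in\Sigma$. Finally, (c) is (4.1) at $\lambda=(a+b)/2$, because then
$$(\psi-a\xi)\cdot(\psi-b\xi)=|\psi-\lambda\xi|^2-(b-a)^2/4.\qquad\square$$

A symmetric $n\times n$ matrix has at most $n$ eigenvalues. For prox-regular functions on $\mathbb R^n$, eigenvalues can widen into intervals, but the count persists.

**Theorem 4.3** (the possible spectra). *If $f$ on $\mathbb R^n$ is prox-regular at $\bar x$ for $\bar v$, then $\operatorname{spec}f(\bar x|\bar v)$ is a union of at most $n$ closed real intervals, each bounded below and possibly a single point. Every such union occurs.*

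**Proof.** Keep the normalization and notation of the preceding proof. Let $O$ be the set of $v$ near $0$ where $R$ is differentiable. It has full measure, and on it $H=\nabla R(v)$ is symmetric and positive-semidefinite. For $\lambda\notin\Sigma$, the mapping $T_\lambda=\nabla u$, with $u=j-\lambda g$, is bi-Lipschitz on an open ball $U$ about $0$. So $I-\lambda H$ is nonsingular on $O\cap U$.

We claim that the number $N(\lambda)$ of its negative eigenvalues is the same at all points of $O\cap U$. The argument is that of Guerra and Tione [9], and it uses two facts about critical groups [13, Chapter 8].

- Along a path of $\mathcal C^{1,1}$ functions that is continuous in the $\mathcal C^1$ norm on a closed ball, with the center as the only critical point throughout, the critical groups at the center do not change.
- For a nondegenerate quadratic form, they are nontrivial precisely in the degree equal to its number of negative eigenvalues.

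Consider on the closed unit ball the functions
$$u_{a,\tau}(h)=\tau^{-2}\big[u(a+\tau h)-u(a)-\tau\nabla u(a)\cdot h\big],\qquad a\in U,\ \tau>0\text{ small}.$$
Since $T_\lambda$ is injective, their only critical point is $0$. They depend continuously on $(a,\tau)$ in the $\mathcal C^1$ norm. For $a\in O$ they converge in that norm, as $\tau\searrow0$, to $\frac12h\cdot\nabla T_\lambda(a)h$. For $a,a'\in O\cap U$, the path from $(a,0)$ through $(a,\tau)$ and $(a',\tau)$ to $(a',0)$ proves the claim.

The eigenvalues of $I-\lambda H$ are $1-\lambda\mu$ with $\mu\ge0$, so $N$ is nondecreasing on $\mathbb R\setminus\Sigma$. Bi-Lipschitz mappings preserve null sets. Hence almost everywhere near $0$ we have $\nabla S_\lambda=H(I-\lambda H)^{-1}$, which is symmetric with eigenvalues $\mu/(1-\lambda\mu)$.

Suppose $\lambda<\lambda'$ lie outside $\Sigma$ and $N(\lambda)=N(\lambda')$. Then near $0$ each $1-\lambda\mu$ has the sign of $1-\lambda'\mu$, which implies $\mu/(1-\lambda\mu)\le1/(\lambda'-\lambda)$. It follows that
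$$\Delta S_\lambda\cdot\Delta z\le|\Delta z|^2/(\lambda'-\lambda)\quad\text{near }0.$$
Any $\sigma\in\Sigma$ yields increments with $\Delta S_\lambda\cdot\Delta z/|\Delta z|^2\to1/(\sigma-\lambda)$. So $\Sigma$ misses $(\lambda,\lambda')$. In the same way, $N(\lambda)=n$ makes $\Delta S_\lambda\cdot\Delta z\le0$, and then $\Sigma$ misses $(\lambda,\infty)$.

If $\Sigma$ had more than $n$ components, we could choose
$$\lambda_0<\sigma_1<\lambda_1<\dots<\sigma_n<\lambda_n<\sigma_{n+1}$$
with $\sigma_i\in\Sigma$ and $\lambda_i\notin\Sigma$. The numbers $N(\lambda_i)$ would increase strictly. This forces $N(\lambda_n)=n$, which excludes $\sigma_{n+1}$.

For the last assertion, take $f(x)=\sum_if_i(x_i)$ at the origin. Let $f_i(t)=a_it^2/2$ for $t\le0$ and $f_i(t)=b_it^2/2$ for $t>0$, where $a_i\in\mathbb R$ and $a_i\le b_i\le\infty$. For coordinates that are not needed, let $f_i$ be the indicator of $\{0\}$. The secant slopes of $\partial f_i$ near the origin fill exactly $[a_i,b_i]\cap\mathbb R$. Each is an eigenvalue with eigenvector $e_i$. Inspecting a nonzero coordinate of an eigenvector shows that there are no others. □

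## 5 The modulus formulas direction by direction

We return to $\mathbb R^n$ and the two other second derivatives in [18]. The *strict second subderivative* is
$$d_*^2f(\bar x|\bar v)(\xi)=\liminf\frac{f(x+\tau\xi')-f(x)-\tau v\cdot\xi'}{\tau^2/2},$$
taken as $\xi'\to\xi$, $\tau\searrow0$ and $(x,v)\to(\bar x,\bar v)$ $f$-attentively.

A *generalized quadratic form* $q$ equals $\frac12\xi\cdot Q\xi$ on a subspace $S$, with $Q:S\to S$ symmetric, and equals $\infty$ elsewhere. Then $\partial q(\xi)=Q\xi+S^\perp$ for $\xi\in S$. The function $f$ is *generalized twice differentiable* at $(x,v)$ if the above quotients, with $(x,v)$ fixed, epi-converge to $2q$ for such a form $q$. The *quadratic bundle* $\operatorname{quad}f(\bar x|\bar v)$ consists of the forms obtained as epi-limits of these $q$ as $(x,v)\to(\bar x,\bar v)$ $f$-attentively.

For prox-regular $f$ we use the following facts from [18, Section 4]. The bundle is nonempty and compact under epi-convergence. At the approximating points, $\partial q$ is the graphical derivative of the localized $\partial f$, and epi-convergence of the forms implies graphical convergence of their subdifferentials. Finally, in Rockafellar's formulation of a result of Gfrerer [6],
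$$\operatorname{cnv}f(\bar x|\bar v)=\min\{2q(\xi)\mid q\in\operatorname{quad}f(\bar x|\bar v),\ |\xi|=1\}. \tag{5.1}$$

Conjecture 4.6 of [18] proposes that the three second derivatives agree before minimization over $\xi$. That is true once the factor 2 in the definition of the bundle is taken into account. A related subderivative built from the bundle is used by Gfrerer and Outrata [8].

**Theorem 5.1** (Rockafellar's conjecture). *If $f$ on $\mathbb R^n$ is prox-regular at $\bar x$ for $\bar v$, then for every $\xi$,*
$$d_*^2f(\bar x|\bar v)(\xi)=\inf\{\psi\cdot\xi\mid\psi\in\partial_*^2f(\bar x|\bar v)(\xi)\}=\min\{2q(\xi)\mid q\in\operatorname{quad}f(\bar x|\bar v)\},$$
*and the infimum is attained when finite.*

**Proof.** Call the three expressions $h_1(\xi)$, $h_2(\xi)$ and $h_3(\xi)$. By compactness of the bundle, the minimum defining $h_3$ is attained and $h_3$ is closed. It is also even, and it is bounded below on the unit sphere by (5.1).

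Within a small $G_\delta$, convergence to $(\bar x,\bar v)$ is automatically $f$-attentive, by closedness and (1.1) with $x'=\bar x$. Diagonalization therefore gives, for every $q$ in the bundle,
$$h_1\le2q,\qquad\operatorname{gph}\partial q\subset\operatorname{gph}\partial_*^2f(\bar x|\bar v). \tag{5.2}$$
Since $2q(\xi)=\psi\cdot\xi$ for $\psi\in\partial q(\xi)$, we get $h_1\le h_3$ and $h_2\le h_3$. Moreover, a finite value of $h_3(\xi)$ is among the products $\psi\cdot\xi$ that define $h_2(\xi)$.

All three functions vanish at $0$ and are positively homogeneous of degree 2. So let $|\xi|=1$, take a real $\beta<h_3(\xi)$, and put
$$A=\beta\xi\xi^T-K(I-\xi\xi^T).$$
For large $K$ we have $h_3(\zeta)>\zeta\cdot A\zeta$ on the unit sphere. Otherwise, violating unit vectors would accumulate at $\pm\xi$ as $K\to\infty$, and closedness and evenness would give $h_3(\xi)\le\beta$.

The function $f(x)-\frac12(x-\bar x)\cdot A(x-\bar x)$ is prox-regular, and its bundle consists of the forms $q(\zeta)-\frac12\zeta\cdot A\zeta$. By (5.1) its modulus is positive. Growth at level $0$ for this function says that, for some $\delta$,
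$$f(x')\ge f(x)+v\cdot(x'-x)+\tfrac12(x'-x)\cdot A(x'-x)\quad\text{when }(x,v)\in G_\delta,\ |x'-\bar x|<\delta.$$
This gives $h_1(\xi)\ge\beta$, and adding two instances gives $h_2(\xi)\ge\beta$. Let $\beta$ increase to $h_3(\xi)$. □

**Counterexample 5.2** (the need for prox-regularity in Theorem 5.1). *At a proximal subgradient, one can have $h_1(\xi)=-\infty$ and $h_2(\xi)=\infty$.*

**Details.** Let $t_k=4^{-k}$. On $\mathbb R^2$, set $f(0)=0$ and $f(2t_k,0)=2t_k$. Set $f(x)=x_2$ on each segment from $(3t_k,0)$ to $(2t_k,t_k)$, and $f=\infty$ elsewhere. Then $f$ is closed and nonnegative, so $\bar v=0$ is proximal at $\bar x=0$.

Off the $x_1$-axis, all subgradients have $v_2-v_1\ge1$. Hence $\partial_*^2f(0|0)(\xi)=\emptyset$ for $\xi=(0,1)$. But $0\in\partial f(2t_k,0)$, and the second-order quotient from that point to $(2t_k,t_k)$ is $-2/t_k$. □

## 6 Application to variational sufficiency

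Consider minimizing a closed proper function $\varphi(x,u)$ on $\mathbb R^n\times\mathbb R^m$ subject to $u=0$, and let $(0,\bar y)\in\partial\varphi(\bar x,0)$. *Strong variational sufficiency* asks that, for some $e>0$, the function $\varphi(x,u)+ej(u)$ have positive modulus of convexity at $(\bar x,0)$ for $(0,\bar y)$. The tests in [18, Theorem 5.1] assume prox-regularity and check positivity of a form. The next one assumes no prox-regularity and checks only eigenvectors.

**Theorem 6.1** (eigenvalue test for strong variational sufficiency). *Strong variational sufficiency holds at $\bar x$ for $\bar y$ if and only if all of the following hold:*

(a) *$(0,\bar y)$ is a regular subgradient of $\varphi$ at $(\bar x,0)$;*

(b) *$\varphi$ satisfies the kernel condition (3.1) there;*

(c) *$(\lambda\xi,\eta)\in\partial_*^2\varphi(\bar x,0\,|\,0,\bar y)(\xi,0)$ with $\xi\ne0$ implies $\lambda>0$.*

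**Proof.** Strong variational sufficiency makes $\varphi$ prox-regular, which gives (a) and (b). Adding $ej(u)$ does not change the value of the strict second-order subdifferential at $(\xi,0)$, so (c) follows from (2.4).

Conversely, (a) and (b) give prox-regularity by Theorem 3.2. According to [18, Theorem 5.1(c)], it then suffices to show that $q(\xi,0)>0$ for every $\xi\ne0$ and every $q$ in the quadratic bundle of $\varphi$.

Suppose this fails for a form $q$ with data $Q$ and $S$. Let $(\xi,0)$ minimize $2q$ over the unit sphere of $S_0=S\cap(\mathbb R^n\times\{0\})$, with value $\lambda\le0$. Then
$$Q(\xi,0)-\lambda(\xi,0)\in S_0^\perp=S^\perp+(\{0\}\times\mathbb R^m).$$
So $(\lambda\xi,\eta)\in\partial q(\xi,0)$ for some $\eta$. By (5.2), this contradicts (c). □
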